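# Backwash: WaterMax for the price of a single draft

Claude

*Autonomous unpublished manuscript*

**Abstract.** WaterMax watermarks a chunk of $\ell$ tokens by generating $n$ drafts and keeping the one with the highest keyed score. This takes $n\ell$ calls to the language model. This paper asks how many calls are needed to produce the same output distribution under the same key. Exact simulation needs all $n\ell$ calls. With a small constant error in total variation, the answer drops to $\ell+\tilde\Theta(\sqrt{\tau\ell\log n})$, where $\tau$ is the number of tokens that two drafts take to diverge. The upper and lower bounds differ by a factor $\sqrt{\log\log n}$, and $n$ may be almost exponential in $\ell/\tau$. The sampler, called Backwash, needs neither logits nor training.

## 1 Introduction

A watermark lets the provider of a large language model (LLM) recognize the texts that it has produced. The best-known schemes act on the distribution or the sampling of each token [2, 3], at almost no computational cost.

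WaterMax, by Giboulot and Furon [1], leaves the LLM alone and selects among $n$ ordinary drafts. It thereby pays for detectability with computation. In its simplest form, it needs millions of drafts to reach a false-alarm probability of $10^{-6}$. Its authors reduce $n$ by cutting the text into chunks, and they suggest distillation to remove the remaining cost.

This paper asks whether the cost belongs to the watermark or only to its implementation. *Can one sample the winning draft without generating the losers?* We require the output to be statistically close to that of WaterMax, even for an observer who knows the key and the LLM. Detectability, quality and robustness to every attack are then inherited. The contributions are as follows.

- Backwash simulates WaterMax with $\ell+O(\sqrt{\tau\ell\log n}\,\log\log n)$ sampling calls (Th. 4.3). This is $(1+o(1))\ell$ whenever $\tau\log n=o(\ell/\log^2\ell)$.
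- Every simulator needs $\ell+\Omega(\sqrt{\tau\ell\log n\,\log\log n})$ calls, even with access to the logits (Prop. 5.2). For fixed $n$, the optimal cost is thus $\ell+\Theta(\sqrt{\tau\ell})$.
- Every exact simulator needs $n\ell$ sampling calls (Prop. 5.1).
- The upper bound also holds with a sliding hashing window of $O(\tau\log\ell)$ tokens (Prop. 6.1).

## 2 Related Work

**Watermarking by selection.** Bahri and Wieting [4] give a distortion-free relative of WaterMax. Yossef, Patashnik and Zamir [5] select drafts by semantic scores. Both still generate the candidates. Distillation [6] moves the cost of a watermark to training and requires the weights of the LLM.

**Cheaper best-of-$n$.** Speculative rejection [7] stops unpromising drafts early, but it starts all of them. Yang et al. [8] show that best-of-$n$ and exponential tilting agree at the large-deviation scale for memoryless models. That scale is too coarse to control total variation.

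**Sampling tilted distributions.** Botta et al. [9] erase recent tokens when a verifier objects. Rohatgi et al. [10] give guarantees for backtracking by extending the Sinclair–Jerrum walk [11], with a number of steps at least quadratic in the length. Golowich et al. [12] analyze particle filters. With an inexact value function, their guarantees in general use polynomially many particles. For Gaussian variables on a tree, Ho and Maillard [13] sample Gibbs measures with sublinear Kullback–Leibler (KL) error. Lee and Wu [14] obtain small total variation in polynomial time, throughout a high-temperature phase.

These works allow stronger tilts than the one induced by WaterMax here. To our knowledge, none gives a sampler that discards a vanishing fraction of its tokens, or determines that fraction. Our proofs use two classical tools: size-biasing along a path of a tree [15] and the Föllmer drift [16].

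## 3 Main Idea: Simulating the winner alone

Fix a prompt, a length $\ell$ and $n\ge2$. The letters $c,C$ denote positive absolute constants, and $\zeta$ is a standard normal variable. Its density is $\varphi$, its c.d.f. is $\Phi$, and $\bar\Phi=1-\Phi$. As in [1], $e(n)\asymp\sqrt{\log n}$ is the mean of the maximum of $n$ independent standard normals.

**The LLM.** The vocabulary is countably infinite, and each next-token distribution of the model $P$ has finite support. A *call* at a prefix returns a sample of the next token. At a prefix of probability zero, it returns a fixed dummy token. The model has *divergence time* $\tau\ge1$ if
$$\mathbb E_{X\sim P}\,P(X_{t+1:t+s}\mid X_{1:t})\le e^{1-s/\tau}\qquad(t\ge0,\ s\ge1,\ t+s\le\ell).\tag{1}$$
The left side is the probability that two continuations of a random prefix agree for $s$ tokens. No Markov or stationarity assumption is made.

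**WaterMax.** The key $U$ assigns independent $\mathcal N(0,1)$ variables $U_v$ to the non-empty prefixes $v$. This models a hash of the whole prefix; Section 6 treats finite windows. Drafts with a common beginning thus have correlated scores. WaterMax draws $n$ independent drafts and outputs the one maximizing
$$Z(x)=\ell^{-1/2}\sum_{t\le\ell}U_{x_{1:t}}.$$

**Simulators.** A simulator reads the key freely but accesses $P$ only through calls. Its *error* is the total variation distance (TV) between the laws of the pair (key, output) for the simulator and for WaterMax. Its *overhead* is $\mathbb E(\text{number of calls}-\ell)_+$.

The first step describes the winner without reference to the other drafts. Let $f$ be a probability density with respect to the standard Gaussian law on $\mathbb R^\ell$. The *planted law* $\pi_f$ of $(U,X)$ draws $X\sim P$, draws the $\ell$ variables along $X$ with density $f$, and leaves all other variables independent and standard normal. Put
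$$g(z)=n\Phi(z)^{n-1}.$$
We write $\pi_g$ for the planted law whose density is $g$ applied to the normalized sum.

**Proposition 3.1.** *Assume (1) and $\ell\ge64\tau\log n$. The law of (key, output) for WaterMax is within $C\sqrt{\tau\log n/\ell}$ of $\pi_g$ in total variation.*

The proof is in Appendix A. It remains to sample from $\pi_g$ when the key is given first.

## 4 Watermarking by backtracking

### 4.1 Spreading the selection over blocks

Let $\delta\in(0,1/2]$ be the target error and $C_0$ a large absolute constant. Set
$$\Lambda_n=\log\log(n+16),\qquad D=C_0\log(1/\delta),\qquad\Lambda=D\Lambda_n,\qquad r=\lceil\tau\Lambda\rceil,$$
$$B=4D\big(1+\sqrt{2\log n+2D}\big),\qquad M=1+\sqrt{2\Lambda},\qquad\varepsilon=2BM\sqrt{2r/\ell}.$$
Then
$$\varepsilon\le C\log^{5/2}(1/\delta)\,\Lambda_n\sqrt{\tau\log n/\ell}.\tag{2}$$
Assume $\varepsilon\le1/10$, so that $r\le\ell$. Cut the chunk into $K=\lfloor\ell/r\rfloor$ blocks with lengths in $[r,2r]$. Block $k$ ends at position $t_k\ell$, with $t_0=0$. The first $k$ blocks of $x$ are denoted by $x^k$.

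Define $b(t,y)=\partial_y\log\mathbb E\,g(y+\sqrt{1-t}\,\zeta)$. Along a draft, let $Y_{t_k}$ be the sum of the variables of the first $k$ blocks, divided by $\sqrt\ell$. Let $\xi_k$ be the sum over block $k$, normalized to unit variance. The *weight* of block $k$ is
$$w(x^k)=\frac{\exp(\beta_k[\xi_k]_M)}{\mathbb E_\zeta\exp(\beta_k[\zeta]_M)},\qquad\beta_k=\sqrt{t_k-t_{k-1}}\;\min\{b(t_{k-1},Y_{t_{k-1}}),B\},\tag{3}$$
where $[\cdot]_M$ clips to $[-M,M]$. Computing it takes only one-dimensional Gaussian integrals.

Call weights *$\varepsilon$-admissible* if $w(x^k)$ is a fixed function of the variables along $x^k$, lies in $[1-\varepsilon,1+\varepsilon]$, and has mean one given the variables along $x^{k-1}$. Their product is then a density, whose planted law is denoted by $\pi_w$.

**Proposition 4.1.** *The weights (3) are $\varepsilon$-admissible, and*
$$\mathrm{TV}(\pi_g,\pi_w)\le Ce^{-D/2}+\varepsilon/4+Be^{-\Lambda/2}.$$

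The proof is in Appendix B.

### 4.2 The sampler

Write $\mathbb E_y$ for the average over the next block $y\sim P(\cdot\mid v)$, with the key fixed. Ordinary rejection sampling of each block would divide the target by the normalizers $\mathbb E_yw(vy)$. These depend on the variables just after $v$, which many continuations share, and the resulting errors accumulate. The following procedure removes the next block's weight from the normalizer.

> **Extend**$(v)$. If $v$ has $\ell$ tokens, return $v$. Otherwise, repeat:
> 1. Sample the next block $y\sim P(\cdot\mid v)$, and let $w=w(vy)$.
> 2. With probability $1-w/(1+\varepsilon)$, return *fail*.
> 3. Run Extend$(vy)$. If it returns a text, return that text.
> 4. With probability $1-(1-\varepsilon)/w$, return *fail*.
>
> **Backwash** runs Extend$(\emptyset)$ until it returns a text.

Let $q(v)$ be the probability that Extend$(v)$ returns a text, for the given key. The factors $w$ of steps 2 and 4 cancel, so the loop at $v$ restarts with probability
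$$\frac{1-\varepsilon}{1+\varepsilon}\big(1-\mathbb E_yq(vy)\big).\tag{4}$$
This only involves weights that begin at least one block after $v$. By then the continuations have diverged, and their variables average out.

**Proposition 4.2.** *Take any $\varepsilon$-admissible weights with $\varepsilon\le1/10$.*

1. *Under (1), the law $Q$ of (key, output) for Backwash satisfies*
$$\mathrm{KL}(\pi_w\|Q)\le\varepsilon^2\big(31+15Ke^{1-r/\tau}\big).$$
2. *For every key and model, the overhead is at most $20\varepsilon\ell$.*
3. *Suppose that all blocks of the current prefix but the last $j$ are shown to the user. For every key and model, the probability of ever erasing a shown block is at most $2K(5\varepsilon)^{j+1}$.*

The proof is in Appendix C.

### 4.3 Cost and latency

**Theorem 4.3.** *Assume (1) and $\varepsilon\le\delta/20$. Backwash simulates WaterMax with error at most $\delta$ and overhead at most*
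$$C\log^{5/2}(1/\delta)\,\Lambda_n\sqrt{\tau\ell\log n}.$$

The proof is in Appendix D. By (2), for fixed $n$ and $\tau$, the error and the fraction of discarded tokens can both be $\ell^{-1/2+o(1)}$.

WaterMax releases nothing until its chunk is complete. For fixed $n,\tau,\delta$, Proposition 4.2 with $j=2$ lets Backwash stream with a delay independent of $\ell$. It retracts shown text with probability $O(\ell^{-1/2})$.

The theorem extends to the greedy WaterMax with $N$ chunks if (1) holds after every context. The variables of a chunk are independent of those that determined its context, so the total error is at most $N\delta$.

## 5 Lower bounds on the computational complexity

Allowing a small error is essential.

**Proposition 5.1.** *Suppose that a simulator has zero error on every model satisfying (1). Then it makes at least $n\ell$ calls on average on every model satisfying (1) with strict inequalities.*

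The next bound holds even if a call returns the whole next-token distribution.

**Proposition 5.2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\tau\ge2$ and $\ell\ge4\tau\Lambda_n\log n$. If a simulator has error at most $\delta_0$ on every model satisfying (1), its overhead on one of them is at least*
$$c\sqrt{\Lambda_n\,\tau\ell\log n}.$$

The proofs are in Appendices E and F. Theorem 4.3 therefore has the right dependence on $\tau$ and $\ell$, and the right dependence on $n$ up to $\sqrt{\Lambda_n}$. A rule that only modifies the current logits has zero overhead, so no such rule simulates WaterMax on all these models.

## 6 Finite hashing windows

Robustness to edits requires a sliding window. As in [1], index the variable of a token by the last $h$ tokens, padded on the left with a reserved symbol. Replace it by $0$ if the same window occurred earlier in the draft. WaterMax breaks ties uniformly, and Backwash is run unchanged on these variables.

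**Proposition 6.1.** *Consider a text made of one chunk. Strengthen (1) to $P(y\mid v)\le e^{1-|y|/\tau}$ for every possible prefix $v$ and every continuation $y$. Theorem 4.3 then holds for every window size $h\ge C\tau\log(1/\delta)\log\ell$.*

The proof is in Appendix G. The window need not grow with $n$.

## 7 Conclusion

On long chunks, the $n$-fold cost of WaterMax is needed only for exact sampling. One draft with occasional short erasures reproduces its output distribution, and the number of erased tokens is nearly optimal.

The results are theoretical and the constants are not optimized. They do not cover the 16-token chunks used in the experiments of [1]. The lower bounds use whole-prefix hashing and arbitrarily large vocabularies. The remaining factor $\sqrt{\log\log n}$ is left open.

## A Proof of Proposition 3.1

Fix the key. Let $F$ be the c.d.f. of $Z=Z(X)$ for $X\sim P$, and let $\bar F=1-F$. Draw $V$ uniformly in $[F(Z-),F(Z)]$. Then $V$ is uniform on $[0,1]$, and WaterMax selects the draft with the largest $V$. It therefore outputs $x$ with probability $W(x)=\mathbb E[nV^{n-1};X=x]$. By convexity,
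$$\sum_x\big(P(x)g(Z(x))-W(x)\big)_+\le\mathbb E\big(g(Z)-g(\Phi^{-1}(V))\big)_+=\int g'(z)\big(\bar F(z)-\bar\Phi(z)\big)_+dz.\tag{5}$$
The required distance is the average of the left side over the key. Note that $\mathbb E\bar F=\bar\Phi$.

Let $J$ be the length of the common prefix of two independent drafts. By (1), $\mathbb P(J\ge s)\le e^{1-s/\tau}$, so
$$\mathbb E\,e^{J/(8\tau)}\le C.\tag{6}$$
Given the drafts, their scores are standard normal with correlation $J/\ell$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett's identity). Hence
$$\operatorname{Var}\bar F(z)=\mathbb E\int_0^{J/\ell}\frac{e^{-z^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac\pi2\,\varphi(z)^2\,\mathbb E\Big[\frac J\ell\,e^{z^2J/\ell}\Big].$$
For $z^2\le\ell/(16\tau)$, (6) bounds this by $C\varphi(z)^2\tau/\ell$. Since $\int g'\varphi=\int zg\varphi=e(n)$, these values of $z$ contribute at most $Ce(n)\sqrt{\tau/\ell}$ to the mean of (5).

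For the other values, $\mathbb E(\bar F-\bar\Phi)_+\le\min(\Phi,\bar\Phi)\le e^{-\ell/(32\tau)}$. Since $\int g'=n\le e^{\ell/(64\tau)}$, they contribute at most $e^{-\ell/(64\tau)}\le C\sqrt{\tau/\ell}$. ∎

## B Proof of Proposition 4.1

We have $0\le\beta_kM\le\varepsilon/2$. The denominator in (3) thus lies in $[1,e^{\varepsilon/2}]$, and $w\in[e^{-\varepsilon},e^{\varepsilon/2}]$. Admissibility follows.

Represent the $\ell$ variables as normalized increments of a Brownian motion $(Y_t)_{t\le1}$, and reweight its law by $g(Y_1)$. Let $G(t,y)=\mathbb Eg(y+\sqrt{1-t}\,\zeta)$. By Girsanov's theorem, $Y$ acquires the drift $b_t=b(t,Y_t)\ge0$. Both $G(t,Y_t)$ and $\partial_yG(t,Y_t)$ are martingales under the original law. Their ratio $b_t$ is therefore a continuous martingale under the new law, with $b_0=e(n)<B$.

**Bounding the drift.** Under the new law, $Z=Y_1$ is distributed as a maximum of $n$ normals. The Mills inequality $\varphi(z)\le(1+|z|)\min(\Phi(z),\bar\Phi(z))$ gives
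$$b_1=(n-1)\varphi(Z)/\Phi(Z)\le2n\bar\Phi(Z)(1+|Z|).$$
Each of the events $n\bar\Phi(Z)>s$ and $|Z|>\sqrt{2\log n+2s}$ has probability at most $e^{-s}$. Thus $\mathbb P(b_1>B/2)\le2e^{-D}$ and $\|b_1\|_2\le C\sqrt{\log n}$. Doob's inequality and Cauchy–Schwarz yield
$$\mathbb P\big(\sup_tb_t\ge B\big)\le\frac2B\,\mathbb E(b_1-B/2)_+\le Ce^{-D/2}.$$

**Freezing the drift.** Consider the process whose drift on $[t_{k-1},t_k)$ is $\min\{b_{t_{k-1}},B\}$. Stop both processes at the first time $\sigma$ at which $b_t=B$ or $t=1$. By Girsanov's theorem and the orthogonality of martingale increments, the KL divergence of the first stopped law from the second is at most
$$\frac12\sum_k(t_k-t_{k-1})\,\mathbb E\big[b_{t_k\wedge\sigma}^2-b_{t_{k-1}\wedge\sigma}^2\big]\le\frac{rB^2}{\ell}.$$
By Pinsker's inequality, the stopped laws are within $\varepsilon/4$ in total variation. The unstopped laws are then within $\varepsilon/4+Ce^{-D/2}$.

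**Clipping.** Under the frozen drift, block $k$ has conditional density $\exp(\beta\xi_k-\beta^2/2)$, where $\beta=\beta_k\le1$. By symmetry, $\mathbb Ee^{\beta[\zeta]_M}\le e^{\beta^2/2}$. The KL divergence of this density from (3) is thus at most
$$\beta\,\mathbb E\big(\zeta+\beta-[\zeta+\beta]_M\big)=\beta\int_0^\beta\mathbb P(|\zeta+s|>M)\,ds\le\beta^2e^{-(M-1)^2/2}=\beta^2e^{-\Lambda}.$$
Since $\sum_k\beta_k^2\le B^2$, the chain rule and Pinsker's inequality give the last term of the bound. Planting two laws along $X$ preserves their distance. ∎

## C Proof of Proposition 4.2

**The output law.** Put $\kappa=1-2\varepsilon$ and $\bar q=\kappa/(1-\varepsilon)$, and write $q(v)=\bar q(1+z(v))$. On complete texts, $z=\varepsilon/\kappa$. At the other block boundaries, define
$$A(v)=\mathbb E_y[w(vy)-1],\qquad R(v)=\mathbb E_y[(w(vy)-\kappa)z(vy)],\qquad T(v)=\kappa\,\mathbb E_yz(vy).$$
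One minus (4) equals $(1+T(v))/(1+\varepsilon)$. Summing over the number of restarts gives $q(v)=\mathbb E_y[w(vy)q(vy)]/(1+T(v))$, that is,
$$z=A+R-zT.\tag{7}$$
We have $|A|\le\varepsilon$, $|w-\kappa|\le3\varepsilon$ and $(\varepsilon+6\varepsilon^2)/(1-2\varepsilon)\le2\varepsilon$. Backward induction therefore gives
$$|z|\le2\varepsilon,\qquad|z-A|\le10\varepsilon^2.\tag{8}$$
The same summation shows that Backwash outputs $x$ with probability
$$\frac{P(x)\prod_{k=1}^Kw(x^k)}{q(\emptyset)\prod_{k=0}^{K-1}(1+T(x^k))}.$$
Here $T(x^{K-1})=\varepsilon$ and $\bar q(1+\varepsilon)\le1$. Using $\log(1+u)\le u$, we obtain
$$\mathrm{KL}(\pi_w\|Q)\le\mathbb E_{\pi_w}z(\emptyset)+\sum_{k=0}^{K-2}\mathbb E_{\pi_w}T(X^k).\tag{9}$$

**Off the planted text.** For a standard normal key, let $\mu(v)$ be the essential supremum of $|\mathbb E[z(v)\mid\text{variables along }v]|$. Put
$$m=\mathbb E_y\mu(vy)\le2\varepsilon,\qquad\rho(v)=\sum_yP(y\mid v)^2,\qquad s^2=m^2+4\varepsilon^2\rho(v).$$
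Condition on the variables of all prefixes that end no later than the next block. This fixes $A(v)$ and the weights $w(vy)$. The $z(vy)$ become independent, with means bounded by $\mu(vy)$ and variances at most $4\varepsilon^2$. Conditionally,
$$|\mathbb ER|\le3\varepsilon m,\qquad|\mathbb E[AT]|\le\varepsilon m,\qquad\mathbb ET^2\le s^2,\qquad\mathbb ER^2\le9\varepsilon^2s^2.$$
By (7), $z=A+R-AT-RT+zT^2$. The term $A$ has mean zero given the variables along $v$. Hence
$$\mu(v)\le4\varepsilon m+5\varepsilon s^2\le5\varepsilon m+20\varepsilon^3\rho(v).$$
Let $\mu_k=\mathbb E_{X\sim P}\,\mu(X^k)$ and $\rho=e^{1-r/\tau}$. By (1), $\mu_k\le5\varepsilon\mu_{k+1}+20\varepsilon^3\rho$. Summing and using $\mu_K\le2\varepsilon$ gives
$$\sum_{k=1}^{K-1}\mu_k\le20\varepsilon^2+4K\varepsilon^2\rho.\tag{10}$$

**On the planted text.** Under $\pi_w$, condition on $X=x$ and on the variables along $x^k$, with $k<K$. The weights after block $k+1$ integrate to one. The conditional mean of $A(x^k)$ is therefore the Gaussian expectation
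$$\mathbb E[A(x^k)\,w(x^{k+1})]=\mathbb E[A(x^k)(w(x^{k+1})-1)]\le\varepsilon^2.$$
With (8), this gives $\mathbb E_{\pi_w}[z(X^k)\mid X]\le11\varepsilon^2$.

If $X^ky\ne X^{k+1}$, the variables beyond $X^ky$ are standard normal and independent of those along it. The conditional mean of $z(X^ky)$ is then at most $\mu(X^ky)$. The planted block itself has average probability at most $\rho$, by (1). So, for $k\le K-2$,
$$\mathbb E_{\pi_w}T(X^k)\le\mu_{k+1}+11\varepsilon^2\rho.$$
Inserting these bounds and (10) into (9) proves claim 1.

**Overhead.** Steps 2 and 4 each fail with probability at most $p=2\varepsilon/(1+\varepsilon)$, whatever the past. After a block is sampled, the recursion depth rises by one with probability at least $1-p$. Otherwise it falls by at most $1/(1-p)$ on average before the next block is sampled. Its drift is thus at least $1-p-p/(1-p)\ge1-5\varepsilon$.

By optional stopping, at most $K/(1-5\varepsilon)\le K+10\varepsilon K$ blocks are sampled on average. Exactly $K$ are kept, and each of the others costs at most $2r$ calls. This proves claim 2.

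**Latency.** By (8), a fresh run of Extend fails with probability at most $3\varepsilon$. Once its child has failed, a run fails with probability at most $p+3\varepsilon\le5\varepsilon$. Each time a block is shown, erasing it requires $j+1$ nested runs to fail. At most $2K$ blocks are shown on average. This proves claim 3. ∎

## D Proof of Theorem 4.3

We have $\varepsilon\ge8D\sqrt{\tau\log n/\ell}$. For large $C_0$, Proposition 3.1 therefore applies and contributes at most $\varepsilon/2$. Also, $K\varepsilon^2\le8B^2M^2$ and $e^{-r/\tau}\le e^{-\Lambda}$. Adding Propositions 4.1 and 4.2, with Pinsker's inequality, bounds the error by
$$5\varepsilon+Ce^{-D/2}+CBMe^{-\Lambda/2},$$
where $C$ does not depend on $C_0$.

For $D\ge4$, we have $\Lambda\ge D/2+2\Lambda_n$ and $B^2M^2\le CD^4e^{2\Lambda_n}$. The last term is thus at most $CD^2e^{-D/4}$. Since $e^{-D}=\delta^{C_0}$, the error is at most $3\delta/4$ for large $C_0$. The overhead bound follows from Proposition 4.2 and (2). ∎

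## E Proof of Proposition 5.1

Let $P$ satisfy (1) strictly, and fix $t\le\ell$. Take a rational $\eta>0$ and a token $a$ that $P$ never emits. Let $P_{a,\eta}$ behave like $P$, except that at position $t$ it emits $a$ with probability $\eta$, followed by dummy tokens. It satisfies (1) for small $\eta$. There are countably many such models, so for almost every key the simulator is exact on all of them and on $P$.

Condition on the finitely many variables in the support of $P$. Consider the event that every draft of $P_{a,\eta}$ containing $a$ outscores every draft of $P$. These events are independent across $a$ and have the same positive probability. Almost surely, one of them occurs. Fix such a key and such an $a$.

Under $P_{a,\eta}$, the output of WaterMax contains $a$ with probability $1-(1-\eta)^n$. Under $P$, the output of the simulator never contains $a$. Couple its runs on the two models until a call returns $a$. If $N_t$ counts its calls for position $t$ under $P$, then
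$$1-(1-\eta)^n\le\eta\,\mathbb E[N_t\mid U].$$
Letting $\eta\to0$ gives $\mathbb E[N_t\mid U]\ge n$. Sum over $t$. ∎

## F Proof of Proposition 5.2

Notation in this appendix is local. Put
$$j=\lfloor\tau/2\rfloor,\quad K=\lfloor\ell/(2j)\rfloor,\quad\varrho=\sqrt{j/\ell},\quad\lambda=\sqrt{\Lambda_n},\quad H=\lambda\sqrt{\log n}.$$
The hypotheses give $K\varrho^2\in[1/4,1/2]$, $\varrho H\le8^{-1/2}$, $\lambda\varrho\le1/2\le e(n)$ and $e^{\lambda^2}\le CH^2$.

**A random model.** Tokens are pairs in $\{1,\dots,A\}^2$. At positions $1,2j+1,4j+1,\dots$, the model chooses uniformly among $A$ tokens $(i,a_i)$. At every other position it emits a single token $(1,a)$. The symbols $a_i,a$ are drawn once, uniformly and independently for each prefix. For $A\ge3$, every such model satisfies (1). Below, $o(1)$ refers to $A\to\infty$.

A *segment* is a branch of $2j$ tokens that starts with a choice. Let $\xi$ be the sum of its last $j$ variables, divided by $\sqrt j$. With $f(\xi)=e^{\lambda\xi-\lambda^2/2}$, assign to a text the statistic
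$$S=K^{-1/2}\sum_{k=1}^K\big(f(\xi_k)-1\big).$$

**The statistic under WaterMax.** With probability $1-o(1)$, the $n$ drafts start with distinct tokens. Let $S^*$ have the law of $S$ on this event. The winning score $Z$ is then a maximum of $n$ independent normals. Given $Z$, the $\xi_k$ are jointly Gaussian with means $\varrho Z$, variances $1-\varrho^2$ and covariances $-\varrho^2$. With $m=e^{\lambda\varrho Z-\lambda^2\varrho^2/2}$, it follows that
$$\mathbb E[S^*\mid Z]=\sqrt K(m-1),\qquad\operatorname{Var}(S^*\mid Z)\le m^2e^{\lambda^2}.$$
The inequality $e^u\ge1+u$ gives $\mathbb Em-1\ge\lambda\varrho\,e(n)/2$. Moreover, $Z/\sqrt{\log n}$ has uniformly sub-Gaussian tails, so $|e^u-1|\le|u|e^{|u|}$ gives $\mathbb E(m-1)^2\le C\varrho^2H^2$. Hence, for an absolute $c_1\in(0,1)$,
$$\mathbb ES^*\ge c_1H,\qquad\|S^*\|_2\le CH.\tag{11}$$

**The statistic under the simulator.** Suppose the overhead is at most $\omega$ on all these models. Let $s=\lceil c_1H\sqrt K/2\rceil\le K$. With probability at least $1-\omega/(js)$, the simulator makes fewer than $\ell+js\le2\ell$ calls. Stop it after $2\ell$ calls.

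A prefix containing an unrevealed symbol lies in the support with probability at most $1/A$. Up to an event of probability $o(1)$, we may therefore answer all calls at such prefixes with the dummy token. We may likewise assume that an output in the support has been entirely revealed.

Say that a segment is *opened* by the first call at the prefix ending with its $j$-th token. At that moment, its last $j$ symbols are uniform and independent of the key and of the past.

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the following holds for all keys outside a set of probability $o(1)$. At each of the at most $A^{2\ell}$ prefixes $v$, the empirical c.d.f. of $(U_{v(1,a)})_{a\le A}$ is uniformly within $A^{-1/3}$ of $\Phi$. Replace the last $j$ variables of a newly opened segment by normals, one at a time from the end. This shows that the conditional c.d.f. of its $\xi$ is within $jA^{-1/3}$ of $\Phi$. Successive quantile couplings then give independent standard normals $\zeta_1,\zeta_2,\dots$ such that the $i$-th opened segment has $\xi=\zeta_i+o(1)$ in probability.

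Revealing the output takes $\ell$ calls and opens its $K$ segments. Every other opened segment takes $j$ further calls. With fewer than $\ell+js$ calls, at most $K+s-1$ segments are opened. Since $f\ge0$,
$$S\le S_0+\frac{s-1}{\sqrt K}+o(1),\qquad S_0=K^{-1/2}\sum_{i=1}^{K+s-1}\big(f(\zeta_i)-1\big).$$
Here $\mathbb ES_0=0$ and $\mathbb ES_0^2\le2e^{\lambda^2}\le CH^2$.

**Comparison.** Couple the outputs of the simulator and of WaterMax optimally. Then $S^*\le S_0+c_1H/2+o(1)$ outside an event of probability $p\le\delta_0+\omega/(js)+o(1)$. By (11) and Cauchy–Schwarz,
$$c_1H\le\mathbb E(S^*-S_0)\le c_1H/2+CH\sqrt p+o(1).$$
Thus $\delta_0+\omega/(js)\ge p_0$ for an absolute $p_0>0$. Choosing $\delta_0=p_0/2$ gives $\omega\ge\delta_0js\ge cH\sqrt{\tau\ell}$. ∎

## G Proof of Proposition 6.1

The overhead bound holds for any values of the variables, so only the error needs a proof. Since $\log n\le\ell$, the hypothesis gives $h\ge16r$ and $h\ge C'\tau\log(\ell/\delta)$, with $C'$ as large as needed.

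Let $\mathcal G$ be the set of drafts without a repeated window. Define planted laws $\pi'_g,\pi'_w$ as before, with $X$ conditioned on $\mathcal G$. Proposition 4.1 applies to them unchanged. We transfer the other two comparisons.

**Clashes are rare.** Up to an affine map of slope at most $2$, each expectation in (9) is the success probability of an experiment. The experiment draws $X\sim P$ and its planted variables. It then runs either Extend$(\emptyset)$, or Extend$(X^ky)$ for a fresh block $y$. Call two distinct generated prefixes with the same window a *clash*. The versions of the experiment with prefix hashing and with window hashing can be coupled until a clash occurs. We bound its probability in the first version.

Number the blocks in the order in which they are sampled, starting with those of $X$. Suppose that $u$ and $u'$ clash, with $u$ generated no later than $u'$. Because of the padding, both have length at least $h$. Any stretch of $\lfloor h/2\rfloor$ tokens contains $m=\lfloor h/(4r)\rfloor-1$ consecutive whole blocks. There are two cases.

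- The prefixes $u$ and $u'$ agree through the first half of the window of $u'$. Their lengths then differ, since otherwise $u=u'$. So $u$ contains this half at two positions. The later copy contains $m$ blocks that are determined by the preceding text and the shift.
- They do not agree that far. The search is depth-first, so the whole blocks in the second half of the window of $u'$ were sampled after $u$ was generated. They spell a substring of $u$.

In either case, for some $i$, block $i$ and $m-1$ blocks stacked on it spell one of at most $\ell+2ri$ strings known before block $i$ is sampled.

By (4) and (8), a run of Extend performs step 1 at most twice on average. For large $C_0$, a prescribed string is therefore spelled with probability at most $(2e^{1-r/\tau})^m\le e^{-h/(16\tau)}$. The experiment samples at most $4\ell$ blocks on average. For any integer $I\ge1$, a clash thus has probability at most
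$$\eta=4\ell/I+I(\ell+2rI)\,e^{-h/(16\tau)}.$$
Taking $I$ polynomial in $\ell/\delta$ makes $\eta\le c\delta^2/\ell$, with $c$ as small as needed. In particular, $P(\mathcal G^c)\le\eta$.

**Backwash.** The formula for the output law in Appendix C holds for every key. So (9) holds for $\pi'_w$, with the extra term $-\log P(\mathcal G)$. By the coupling, each expectation changes by at most $2\eta$. The KL bound therefore grows by at most $C\ell\eta$.

**WaterMax.** Inequality (5) still holds, and conditioning on $\mathcal G$ costs at most $\eta$. Split $\bar F=\bar F_{\mathcal G}+\bar F_{\mathcal G^c}$ according to the draft. Every score is centered Gaussian with variance at most one, so $\mathbb E\bar F_{\mathcal G^c}\le2\eta\bar\Phi$. Since $\int g'\bar\Phi=1$, this part contributes at most $2\eta$.

Next, $\mathbb E\bar F_{\mathcal G}=P(\mathcal G)\bar\Phi\le\bar\Phi$. Two drafts $X,X'\in\mathcal G$ have scores with correlation $J/\ell$, where $J$ now counts the windows of $X'$ that occur in $X$. The estimates of Appendix A therefore apply to $\bar F_{\mathcal G}$, once (6) is checked for this $J$.

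Write $J=J_0+J_1$, where $J_0$ counts the padded windows. It is at most the length of the common prefix, so $\mathbb Ee^{J_0/(4\tau)}\le C$. Cut $X'$ into cells of $\lfloor h/2\rfloor$ tokens. Each unpadded window contains a cell, and each cell lies in at most $h$ windows. Given $X$ and the earlier cells, a cell is a substring of $X$ with probability at most $\ell e^{2-h/(2\tau)}$. Hence
$$\mathbb Ee^{J_1/(4\tau)}\le\exp\big(\ell^2e^{2-h/(4\tau)}\big)\le e.$$
Cauchy–Schwarz gives (6).

Altogether, for large $C_0$, the error is at most $3\delta/4+3\eta+C\sqrt{\ell\eta}\le\delta$. ∎
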